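# The Optimal Error of Integer Subspace Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer subspace differential privacy, introduced by Dharangutte, Gao, Gong and Yu, governs the release of $d$ counts that must stay integer-valued and reproduce $k$ prescribed sums. We determine its minimax error, with the exact leading constant, for every fixed privacy budget $\epsilon$ and every system of $k=o(d/\log d)$ invariants, however they overlap. When databases are compared in the $\ell_1$ norm, the optimal mean squared error per count is $(1+o(1))/(\cosh\epsilon-1)$, and this range of $k$ is the largest possible. When they are compared in the $\ell_2$ norm, the optimal Euclidean error is $(1+o(1))d/\epsilon$. The generalized Laplace mechanism attains both values. For arbitrary invariants, we replace its known asymptotic tail bound $Kt^{d-k}e^{-\epsilon t}$ by explicit bounds that do not depend on the lattice. The power of $t$ falls to the sharp value $d-k-1$ under $\ell_2$ and disappears under $\ell_1$. Finally, the optimal $\ell_1$ rates are attainable in polynomial time for totally unimodular invariants. For random invariants, an efficient mechanism with even polynomially bounded error would solve the short integer solution problem.

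## 1 Introduction

**Motivation.** A statistical agency is often required to publish some totals exactly, such as state populations or the margins of a table, while protecting the counts that make them up. Dharangutte et al. (2022) formalized this task as *integer subspace differential privacy*. The perturbations that keep the counts integral and the totals intact form a lattice. Their generalized Laplace mechanism adds a lattice point $Z$ drawn with probability proportional to $e^{-\epsilon\|Z\|}$. For the $\ell_2$ norm and $k$ independent invariants, their accuracy theorem states that

$$\Pr[\|Z\|_2\ge t]\le K\,t^{d-k}e^{-\epsilon t}\quad\text{for all sufficiently large } t. \tag{1}$$

Both $K$ and the unspecified threshold on $t$ depend on the lattice, so (1) does not locate the typical error. It also does not cover the $\ell_1$ version of the mechanism, which is the one they apply to census data.

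Above all, (1) leaves open whether another mechanism would do better. Privacy is demanded only between databases with the same totals, and when the invariants overlap, any two such databases may differ in many cells. A mechanism might exploit this freedom to add less noise.

**Our contribution.** We replace (1) by matching upper and lower bounds.

1. *Upper bounds for all invariants* (Theorems 4 and 5). Under $\ell_2$ we obtain the correct power of $t$, an explicit constant and an explicit threshold. Under $\ell_1$ we show that invariants never increase the variance or the moment generating function of any linear query, and that the Euclidean tail needs no power of $t$.
2. *The exact minimax constant* (Theorem 9, our main result). If $k=o(d/\log d)$, no mechanism improves on the generalized Laplace mechanism by more than a factor $1-o(1)$. This includes biased, data-dependent and inefficient mechanisms. Under $\ell_1$ the range of $k$ is sharp (Proposition 10).
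3. *Computation* (Proposition 12 and Theorem 13). Rounding attains the $\ell_1$ optimum for totally unimodular invariants. For random invariants, lattice hardness separates the optimal error $O(\sqrt d)$ from the error of efficient mechanisms, which must exceed $2^{d^{1/4}}$.

To prove the $\ell_1$ lower bound, we replace the hard constraint by a periodic Gaussian weight. Along most coordinates, this weight acts almost as a log-convex tilt. We then show that such a tilt cannot make private noise more concentrated than double geometric noise.

**Related work.** Gong and Meng (2020) impose invariants by conditioning the noise. They and Liu et al. (2023) compute the resulting variance in examples with a single sum. Gao et al. (2022) treat real-valued releases by projection. Later work includes the Gaussian and $K$-norm mechanisms of Cho and Awan (2024), the affine-manifold mechanisms of Ren et al. (2026), and the maximum entropy noise of Lafferty and Roy (2026). All three use continuous noise.

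Without invariants, geometric and Laplace noise have well-known optimality properties (Ghosh et al., 2012; Koufogiannis et al., 2015). The packing method of Hardt and Talwar (2010) is more general but loses constant factors. We know of no earlier lower bound with the right constant under general invariants.

The closest tail bounds are those of Banaszczyk (1993), as generalized by Miller and Stephens-Davidowitz (2019). They already give $(e\epsilon t/m)^me^{-\epsilon t}$ for a lattice of rank $m$. What Theorem 4 adds is the exponent $m-1$. Variance comparisons related to Theorem 5(a) are known for continuous Gaussian mixtures (Barthe and Klartag, 2019), lattice Gaussians (Regev and Stephens-Davidowitz, 2017), and height functions (Aizenman et al., 2021; van Engelenburg and Lis, 2023). We use the Fourier duality common in the lattice and height function literature.

Our lower bound relies on the main inequality of Regev and Stephens-Davidowitz. Softening a constraint by a Gaussian weight is an idea from statistical mechanics (Costeniuc et al., 2005).

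## 2 Integer Subspace Differential Privacy

A database is a histogram $x\in\mathbb N^d$. The invariants are a collection $\mathcal A=\{A_1,\dots,A_k\}$ of subsets of $[d]$, with incidence matrix $A\in\{0,1\}^{k\times d}$. Put
$$\Lambda=\{z\in\mathbb Z^d:Az=0\},\qquad m=d-\operatorname{rank}A,$$
and let $P$ be the orthogonal projection onto $\ker A$. We assume $m\ge1$. The next two definitions are those of Dharangutte et al. (2022), with $\delta=0$.

**Definition 1.** A mechanism $M:\mathbb N^d\to\mathbb Z^d$ is *$\epsilon$-private under a norm $\|\cdot\|$* if $M(x)-x\in\Lambda$ always, and
$$\Pr[M(x)\in E]\le e^{\epsilon\|x-x'\|}\Pr[M(x')\in E]$$
for all events $E$ and all $x,x'$ with $Ax=Ax'$.

**Definition 2.** The *generalized Laplace mechanism* outputs $x+Z$, where $\Pr[Z=z]\propto e^{-\epsilon\|z\|}$ for $z\in\Lambda$.

They prove that this mechanism is $\epsilon$-private and unbiased. Note that privacy under $\ell_2$ implies privacy under $\ell_1$.

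Our benchmark is the unconstrained noise $G\in\mathbb Z^d$, whose coordinates are independent and double geometric: $\Pr[G_i=j]\propto e^{-\epsilon|j|}$. Write $\tau_p=\mathbb E|G_1|^p$, so that
$$\tau_1=\frac1{\sinh\epsilon},\qquad \tau_2=\frac1{\cosh\epsilon-1}\le\frac2{\epsilon^2}.$$
We measure the size of $\mathcal A$ by
$$h=\sum_{l=1}^k\log_2(1+|A_l|),\qquad \alpha=\frac{h+1}{d}.$$
Thus the invariants of a binary database take at most $2^h$ values.

**Example 3.** We have $\alpha\to0$ in each of the following cases.

- The sets partition the cells into $k$ states, and $d/k\to\infty$. Here $h\le k\log_2(1+d/k)$.
- The sets are the rows and columns of an $r\times c$ table, and $\min(r,c)\to\infty$.
- The sets are arbitrary and $k=o(d/\log d)$.

## 3 Accuracy and Optimality of the Generalized Laplace Mechanism

### 3.1 Tail bounds for every lattice

We begin in the setting of (1). Both theorems of this subsection are proved in Appendix A.

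**Theorem 4 (accuracy under $\ell_2$).** *For every $\mathcal A$ and $\epsilon>0$, the generalized Laplace noise under $\ell_2$ satisfies $\mathbb E\|Z\|_2\le m/\epsilon$ and*
$$\Pr[\|Z\|_2\ge t]\le5\sqrt m\,\Big(\frac{e\epsilon t}{m}\Big)^{m-1}e^{-\epsilon t}\qquad\text{for all }t\ge m/\epsilon.$$
*There is no $\mathcal A$ for which the exponent $m-1$ can be lowered.*

Under $\ell_1$, the noise is $G$ conditioned on $G\in\Lambda$. This event can be exponentially unlikely, but the following bounds do not depend on its probability.

**Theorem 5 (accuracy under $\ell_1$).** *For every $\mathcal A$ and $\epsilon>0$, the generalized Laplace noise under $\ell_1$ has the following properties.*

*(a) For all $u\in\mathbb R^d$ and $0<p\le2$,*
$$\mathbb Ee^{\langle u,Z\rangle}\le\mathbb Ee^{\langle u,G\rangle},\qquad \mathbb E|\langle u,Z\rangle|^p\le\mathbb E|\langle u,G\rangle|^p.$$

*(b) For all $I\subseteq[d]$ and $t_i>0$,*
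$$\Pr[\,|Z_i|\ge t_i\text{ for all }i\in I\,]\le\prod_{i\in I}2e^{-\epsilon t_i}.$$

*(c) Whenever $\epsilon t\ge8\ln(16d)$,*
$$\Pr[\|Z\|_2\ge t]\le44\,d\,e^{16d/(\epsilon t)}\,e^{-\epsilon t}.$$

Since $\langle u,Z\rangle=\langle Pu,Z\rangle$, part (a) gives $\operatorname{Cov}(Z)\preceq\tau_2P$. This is the covariance of the projected noise $PG$, which need not be integral. Part (c) shows that $\|Z\|_2=O((\sqrt d+\ln(1/\beta))/\epsilon)$ with probability $1-\beta$. Its factor $d$ is necessary already for $\mathcal A=\emptyset$.

### 3.2 Lower bounds for every mechanism

The main theorem rests on three lemmas. All proofs for this subsection are in Appendix B.

Call a distribution $Q$ on $\Lambda$ a *private noise* if $Q(z)\le e^{\epsilon\|z-z'\|}Q(z')$ for all $z,z'\in\Lambda$. The first lemma is the usual averaging reduction to additive noise (compare Geng and Viswanath, 2016).

**Lemma 6.** *For every $\epsilon$-private $M$ there is a private noise $Q$ such that*
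$$\inf_x\mathbb E\,\varphi(M(x)-x)\le\sum_zQ(z)\varphi(z)$$
*for every $\varphi:\Lambda\to[0,\infty)$ that tends to zero at infinity.*

The second lemma says that a softened indicator of $\Lambda$ is almost log-convex along most coordinates, uniformly over all points.

**Lemma 7.** *Let $\kappa\ge\ln2$ and $\omega(y)=\sum_{v\in\Lambda}e^{-\kappa\|y-v\|_2^2}$. There are $\gamma_1,\dots,\gamma_d\ge0$ with $\sum_i\min(1,\gamma_i)\le14e^\kappa h$ such that*
$$\omega(y+e_i)\,\omega(y-e_i)\ge e^{-\gamma_i}\omega(y)^2\qquad\text{for all }y\in\mathbb Z^d,\ i\in[d].$$

The third says that such a weight is of almost no help in one dimension.

**Lemma 8.** *Let $\mu=e^{g-f}$ be a probability distribution on $\mathbb Z$. Suppose $f$ is $\epsilon$-Lipschitz and $g(x+1)-2g(x)+g(x-1)\ge-\gamma$ for all $x$, where $\gamma\ge0$. Then for every integer $T\ge1$,*
$$\mu(|x|\ge T)\ge\Pr[|G_1|\ge T]-5T\sqrt{\min(1,\gamma)}.$$

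**Theorem 9 (optimality).** *Fix $\epsilon>0$ and $p\ge1$. There is a constant $C=C(\epsilon,p)$ such that the following holds for every $d$ and every $\mathcal A$.*

*(a) If $M$ is $\epsilon$-private under $\ell_1$, then for some database $x$,*
$$\Pr\big[\|M(x)-x\|_p^p\le(1-C\alpha^{1/5})\,d\tau_p\big]\le e^{-\sqrt d}.$$

*(b) If $M$ is $\epsilon$-private under $\ell_2$, then for some database $x$,*
$$\Pr\big[\|M(x)-x\|_2\le(1-C\alpha^{1/4})\,d/\epsilon\big]\le e^{-\sqrt d}.$$

Since $\alpha\ge1/d$, Theorems 4, 5 and 9 together determine the minimax error:
$$\inf_M\sup_x\mathbb E\|M(x)-x\|_p^p=\big(1-O(\alpha^{1/5})\big)\,d\tau_p\qquad\text{under }\ell_1,\ \ 1\le p\le2, \tag{2}$$
$$\inf_M\sup_x\mathbb E\|M(x)-x\|_2=\big(1-O(\alpha^{1/4})\big)\,d/\epsilon\qquad\text{under }\ell_2. \tag{3}$$
In each case the generalized Laplace mechanism has error at most the leading term.

The range of $k$ in Example 3 cannot be enlarged in (2).

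**Proposition 10.** *For all $\epsilon,c>0$ there is $\eta>0$ with the following property. For all large $d$, some $\mathcal A$ with $k\le cd/\ln d$ has generalized Laplace noise under $\ell_1$ satisfying $\mathbb E\|Z\|_p^p\le(1-\eta)d\tau_p$ for $1\le p\le2$.*

Outside that range, a weaker form of optimality still holds for each lattice.

**Proposition 11.** *Let $\mathcal A$ and the norm be arbitrary, let $\eta>0$, and let $Z'$ be the generalized Laplace noise with budget $(1+\eta)\epsilon$. Every $\epsilon$-private $M$ satisfies*
$$\sup_x\mathbb E\|M(x)-x\|\ge\frac{\eta}{1+\eta}\,\mathbb E\|Z'\|.$$

## 4 Implementation

Dharangutte et al. sample their noise by a Markov chain whose convergence is assessed empirically, and they ask for exact samplers. We study whether *any* efficient, exactly private mechanism can reach the optimal error. The proofs are in Appendix C.

**Totally unimodular invariants.** This class contains partitions, nested geographies and the margins of two-way tables. The mechanism below combines projection with unbiased controlled rounding in the style of Cox (1987). The construction is standard, and its optimality comes from Theorem 9.

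**Proposition 12.** *Let $A$ be totally unimodular and $\epsilon$ rational. There is an unbiased additive mechanism, $\epsilon$-private under $\ell_1$, whose noise $Z$ can be sampled exactly in expected polynomial time and satisfies*
$$\mathbb E\|Z\|_p^p\le d\,(\tau_p+\sqrt{\alpha\tau_2})\qquad\text{for }p=1,2.$$

**General invariants.** Dharangutte et al. remark that sampling narrow distributions on general lattices is believed to be hard. We show that the obstacle arises for counting invariants at constant $\epsilon$, and that it applies to every mechanism.

In the *short integer solution* (SIS) problem, one is given a uniform matrix $B\in(\mathbb Z/q\mathbb Z)^{n\times d}$. The task is to find $z\in\mathbb Z^d$ with $Bz\equiv0\pmod q$ and $0<\|z\|_2\le\beta$.

**Theorem 13.** *Fix $\epsilon>0$, and let $d=n^3$ and $k=n^2$. Let $M$ be a probabilistic polynomial-time algorithm with input $(\mathcal A,x)$. Suppose that for a non-negligible fraction of the matrices $A\in\{0,1\}^{k\times d}$, it is $\epsilon$-private under $\ell_1$ and*
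$$\Pr[\|M(x)-x\|_2\le\beta]\ge\tfrac12\qquad\text{for all }x\in\{0,1\}^d.$$
*Then SIS with $q=2^n$ and length bound $\beta$ can be solved in polynomial time with non-negligible probability.*

When $q\ge\beta\cdot\mathrm{poly}(n)$, such an SIS algorithm approximates the shortest independent vectors problem within $\beta\cdot\mathrm{poly}(n)$ on every $n$-dimensional lattice (Ajtai, 1996; see Peikert, 2016, Theorem 4.1.2). No polynomial-time algorithm is known to do so even for $\beta=2^{n^{3/4}}=2^{d^{1/4}}$. For these same invariants, the optimal error is $\Theta(\sqrt d)$ by Theorems 5 and 9.

## 5 Discussion and Future Work

When $\alpha\to0$, invariants neither raise nor lower the optimal error to first order, and the generalized Laplace mechanism attains it. Their cost in this regime is computational.

Our lower bounds treat $\epsilon$ as fixed, and we do not claim that the exponents $1/5$ and $1/4$ are optimal. We also do not know the largest range of $k$ for (3). Approximate privacy, the generalized Gaussian mechanism and non-negative outputs are not studied here.

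## References

Aizenman, M., Harel, M., Peled, R., and Shapiro, J. (2021). Depinning in integer-restricted Gaussian fields and BKT phases of two-component spin models. arXiv:2110.09498.

Ajtai, M. (1996). Generating hard instances of lattice problems. *STOC*.

Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 296.

Barthe, F. and Klartag, B. (2019). Spectral gaps, symmetries and log-concave perturbations. arXiv:1907.01823.

Canonne, C. L., Kamath, G., and Steinke, T. (2020). The discrete Gaussian for differential privacy. *NeurIPS*.

Cho, Y. H. and Awan, J. (2024). Formal privacy guarantees with invariant statistics. arXiv:2410.17468.

Costeniuc, M., Ellis, R. S., Touchette, H., and Turkington, B. (2005). The generalized canonical ensemble and its universal equivalence with the microcanonical ensemble. *Journal of Statistical Physics*, 119.

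Cox, L. H. (1987). A constructive procedure for unbiased controlled rounding. *Journal of the American Statistical Association*, 82.

Dharangutte, P., Gao, J., Gong, R., and Yu, F.-Y. (2022). Integer subspace differential privacy. arXiv:2212.00936.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 51.

Gao, J., Gong, R., and Yu, F.-Y. (2022). Subspace differential privacy. *AAAI*.

Geng, Q. and Viswanath, P. (2016). The optimal noise-adding mechanism in differential privacy. *IEEE Transactions on Information Theory*, 62.

Ghosh, A., Roughgarden, T., and Sundararajan, M. (2012). Universally utility-maximizing privacy mechanisms. *SIAM Journal on Computing*, 41.

Gong, R. and Meng, X.-L. (2020). Congenial differential privacy under mandated disclosure. arXiv:2008.10202.

Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.

Koufogiannis, F., Han, S., and Pappas, G. J. (2015). Optimality of the Laplace mechanism in differential privacy. arXiv:1504.00065.

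Lafferty, R. and Roy, A. (2026). A maximum entropy implementation of differential privacy under linear invariants. arXiv:2607.22450.

Liu, L., Sun, K., Zhou, C., and Feng, Y. (2023). Two views of constrained differential privacy: Belief revision and update. arXiv:2303.00228.

Miller, S. D. and Stephens-Davidowitz, N. (2019). Kissing numbers and transference theorems from generalized tail bounds. arXiv:1802.05708.

Peikert, C. (2016). A decade of lattice cryptography. *Foundations and Trends in Theoretical Computer Science*, 10.

Regev, O. and Stephens-Davidowitz, N. (2017). An inequality for Gaussians on lattices. *SIAM Journal on Discrete Mathematics*, 31.

Ren, Z., Wang, L., Yuan, D., and Shi, G. (2026). Differential privacy on affine manifolds: Geometrically confined privacy in linear dynamical systems. arXiv:2601.14725.

Schrijver, A. (1998). *Theory of Linear and Integer Programming*. Wiley.

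van Engelenburg, D. and Lis, M. (2023). On the duality between height functions and continuous spin models. arXiv:2303.08596.

## A Proofs of the Tail Bounds

**Proof of Theorem 4.** Identify $\ker A$ with $\mathbb R^m$, write $\|\cdot\|$ for the Euclidean norm, and rescale the lattice so that $\epsilon=1$. Let $\Theta(a)=\sum_{z\in\Lambda}e^{-a\|z\|}$. The Fourier transform of $e^{-a\|y\|}$ is $c_ma^{-m}(1+\|\xi\|^2/a^2)^{-(m+1)/2}$, with $c_m>0$. Poisson summation therefore shows that $a^m\Theta(a)$ is nondecreasing, and that
$$\sum_{z\in\Lambda}e^{-\|z-v\|}\le\Theta(1)\qquad\text{for all }v\in\mathbb R^m. \tag{4}$$

Monotonicity gives $\mathbb E\|Z\|=-\Theta'(1)/\Theta(1)\le m$. With $a=m/t\le1$, it also gives Banaszczyk's bound
$$\Pr[\|Z\|\ge t]\le e^{-(1-a)t}\,\Theta(a)/\Theta(1)\le(et/m)^me^{-t}.$$
This proves the claim for $m\le t\le m^{3/2}$.

Now let $t\ge m^{3/2}$, and let $v$ be uniform on the sphere of radius $t$. By the triangle inequality, $\|z\|-\|z-v\|$ is nondecreasing as $z$ moves outward along a ray. So for $\|z\|\ge t$ it is at least $t-t\vartheta$, where $\vartheta$ is the angle between $z$ and $v$. Inequality (4) says that $\mathbb Ee^{\|Z\|-\|Z-v\|}\le1$. Averaging over $v$ yields
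$$\Pr[\|Z\|\ge t]\le e^{-t}/\,\mathbb Ee^{-t\vartheta}.$$

If $m=1$, then $\mathbb Ee^{-t\vartheta}\ge1/2$, which suffices. If $m\ge2$, the density of $\vartheta$ is at least $\pi^{-1}\sin^{m-2}\vartheta$ on $[0,\pi]$. It is therefore at least $\pi^{-1}\vartheta^{m-2}(1-m\vartheta^2/6)$ on all of $[0,\infty)$, and
$$\mathbb Ee^{-t\vartheta}\ge\frac{(m-2)!}{\pi t^{m-1}}\Big(1-\frac{m^2(m-1)}{6t^2}\Big)\ge\frac{5\,(m-2)!}{6\pi t^{m-1}}.$$
Stirling's formula gives $(m-2)!\ge m!/m^2\ge\frac{\sqrt{2\pi}}{e\sqrt m}(m/e)^{m-1}$. The claim follows because $6\pi e/(5\sqrt{2\pi})<5$.

For sharpness, let $\varrho$ be the covering radius of $\Lambda$. The Voronoi cells of the lattice points with $t\le\|z\|\le t+2\varrho+1$ cover a shell of width $1$ and inner radius $t+\varrho$. There are thus $\Omega(t^{m-1})$ such points, each of probability $\Omega(e^{-t})$. ∎

The remaining Fourier arguments use one identity. Let $\theta=A^\top\xi$ with $\xi$ uniform on $[0,2\pi)^k$, so that $\mathbb E_\theta e^{\mathrm i\langle\theta,z\rangle}=\mathbf 1[z\in\Lambda]$ for $z\in\mathbb Z^d$. If a random vector $X\in\mathbb Z^d$ has characteristic function $\Phi_X$, then for $y\in\mathbb Z^d$ and $u\in\mathbb R^d$,
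$$\mathbb E\big[e^{\mathrm i\langle u,X\rangle}\mathbf 1[X\in y+\Lambda]\big]=\mathbb E_\theta\big[\Phi_X(\theta+u)\,e^{-\mathrm i\langle\theta,y\rangle}\big]. \tag{5}$$
In particular,
$$\Phi_X\ge0\quad\Longrightarrow\quad\Pr[X\in y+\Lambda]\le\Pr[X\in\Lambda]. \tag{6}$$

**Proof of Theorem 5.** Put $v_a=1/(\cosh a-1)$. The characteristic function of $G_1$ is
$$\phi(s)=\frac1{1+v_\epsilon(1-\cos s)}>0.$$

(a) For the first inequality we may assume $\|u\|_\infty<\epsilon$, since otherwise the right side is infinite. Let $G^u$ have the law of $G$ reweighted by $e^{\langle u,\cdot\rangle}$. Its $i$th coordinate is a difference of independent geometric variables with ratios $e^{-(\epsilon-u_i)}$ and $e^{-(\epsilon+u_i)}$. The characteristic function $\phi_i$ of that coordinate thus satisfies
$$|\phi_i(s)|^{-2}=\big(1+v_{\epsilon-u_i}(1-\cos s)\big)\big(1+v_{\epsilon+u_i}(1-\cos s)\big).$$
We have $v_{\epsilon-u_i}v_{\epsilon+u_i}=(\cosh\epsilon-\cosh u_i)^{-2}\ge v_\epsilon^2$, so Cauchy–Schwarz gives $|\phi_i|\le\phi$. By (5), $\Pr[G^u\in\Lambda]\le\Pr[G\in\Lambda]$. Hence
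$$\mathbb Ee^{\langle u,Z\rangle}=\mathbb Ee^{\langle u,G\rangle}\,\frac{\Pr[G^u\in\Lambda]}{\Pr[G\in\Lambda]}\le\mathbb Ee^{\langle u,G\rangle}.$$

For the second inequality, the arithmetic mean of $1/\phi(s+w)$ and $1/\phi(s-w)$ is
$$1+v_\epsilon(1-\cos s\cos w)\le1+v_\epsilon(1-\cos s)+v_\epsilon(1-\cos w)\le\frac1{\phi(s)\phi(w)}.$$
So $\sqrt{\phi(s+w)\phi(s-w)}\ge\phi(s)\phi(w)$. Multiplying over coordinates and using the AM–GM inequality gives, for every $u\in\mathbb R^d$,
$$\tfrac12\big(\Phi_G(\theta+u)+\Phi_G(\theta-u)\big)\ge\Phi_G(\theta)\,\Phi_G(u).$$
By (5), $\mathbb E\cos\langle u,Z\rangle\ge\mathbb E\cos\langle u,G\rangle$. For $0<p<2$, the function $|y|^p$ is a positive multiple of $\int_0^\infty(1-\cos sy)s^{-1-p}\,ds$, which proves the claim. The case $p=2$ follows by letting $p\uparrow2$.

(b) Fix signs $\sigma_i$ for $i\in I$. Let $y_i=\sigma_i\lceil t_i\rceil$ on $I$ and $y_i=0$ elsewhere. If $z\in\mathbb Z^d$ has $\sigma_iz_i\ge t_i$ for all $i\in I$, then $\|z\|_1=\|y\|_1+\|z-y\|_1$. By (6), the probability that $Z$ is such a vector is at most
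$$e^{-\epsilon\|y\|_1}\,\frac{\Pr[G\in\Lambda-y]}{\Pr[G\in\Lambda]}\le\prod_{i\in I}e^{-\epsilon t_i}.$$
Now sum over the signs.

(c) Put $s=\epsilon t$ and $L=\ln(16d)\le s/8$. For $y\ge0$ define
$$\psi(y)=\exp\big((1-L/s)\min(y,s)^2/s\big).$$
If $\|Z\|_2\ge t$, then $\prod_i\psi(\epsilon|Z_i|)\ge e^{s-L}$. Write $\psi(y)=1+\int_0^s\psi'(w)\mathbf 1[y\ge w]\,dw$, expand the product and apply (b). This gives
$$\mathbb E\prod_i\psi(\epsilon|Z_i|)\le(1+2J)^d,\qquad J=\int_0^s\frac{2w}{s}\,e^{(1-L/s)w^2/s-w}\,dw.$$
On $[0,s/2]$ the exponent is at most $-w/2$, so this range contributes at most $8/s$. For $w=s-r$ with $0\le r\le s/2$, the exponent is
$$-wr/s-L(1-r/s)^2\le-r/2-L+2Lr/s\le-L-r/4.$$
This range contributes at most $8e^{-L}=1/(2d)$. Markov's inequality bounds the probability by $e^{L-s}e^{16d/s+1}$, and $16e<44$. ∎

## B Proofs of the Lower Bounds

**Proof of Lemma 6.** Fix a basis of $\Lambda$. Let $F_n$ be the set of lattice points whose coefficients lie in $[-n,n]$, and choose $x_n$ with $x_n+F_n\subseteq\mathbb N^d$. Let $Q_n$ be the law of $M(X)-X$ for $X$ uniform on $x_n+F_n$.

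Fix $z,z'\in\Lambda$. For all but an $o(1)$ fraction of $x\in x_n+F_n$, the point $x'=x+z-z'$ also lies in $x_n+F_n$. For these $x$, privacy gives
$$\Pr[M(x)=x+z]\le e^{\epsilon\|z-z'\|}\Pr[M(x')=x'+z'].$$
Hence $Q_n(z)\le e^{\epsilon\|z-z'\|}Q_n(z')+o(1)$.

Pass to a subsequence along which $Q_n$ converges pointwise. The limit $Q_\infty$ has mass at most one and satisfies the inequality defining a private noise. Since $\varphi$ vanishes at infinity,
$$\inf_x\mathbb E\varphi(M(x)-x)\le\lim_n\sum_zQ_n(z)\varphi(z)=\sum_zQ_\infty(z)\varphi(z).$$
If $Q_\infty\ne0$, normalize it, which can only increase the right side. Otherwise any private noise will do. ∎

**Proof of Lemma 7.** Regev and Stephens-Davidowitz (2017) prove that for every lattice, the periodic Gaussian $\omega$ satisfies
$$\omega(y)^2\,\omega(w)^2\le\omega(0)^2\,\omega(y+w)\,\omega(y-w)\qquad\text{for all }y,w.$$
The lattice need not have full rank, because the components orthogonal to its span contribute equally to both sides. We may therefore take $\gamma_i=2\ln(1/r_i)$, where $r_i=\omega(e_i)/\omega(0)$. It remains to show that most $r_i$ are close to one.

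Let $W\in\mathbb Z^d$ have independent coordinates with $\Pr[W_i=j]\propto e^{-\kappa j^2}$. Since $\kappa\ge\ln2$, we have $\operatorname{Var}W_i\le2$ and $\lambda:=\Pr[|W_i|=1]\ge\frac23e^{-\kappa}$. The characteristic function $\chi$ of $W_i$ is positive by Poisson summation, and
$$\chi(s)\le1-\lambda(1-\cos s)\le e^{-\lambda(1-\cos s)}. \tag{7}$$

Let $\mathbb E_*$ be expectation over $\theta$ reweighted by $\prod_i\chi(\theta_i)/\Pr[W\in\Lambda]$. By (5), this weight is a probability density and $r_i=\mathbb E_*\cos\theta_i\le1$. By Jensen's inequality and (7),
$$\lambda\sum_i(1-r_i)\le\ln\mathbb E_*e^{\lambda\sum_i(1-\cos\theta_i)}\le\ln\frac1{\Pr[W\in\Lambda]}.$$

By (6), zero is a most likely value of $AW$. The last expression is thus at most the Shannon entropy $H(AW)$, in nats. An integer variable of variance $\sigma^2$ has entropy at most $\frac12\ln(2\pi e(\sigma^2+\frac1{12}))$, as one sees by adding uniform noise on $[-\frac12,\frac12]$. Hence
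$$H(AW)\le\sum_l\tfrac12\ln\big(4\pi e(1+|A_l|)\big)\mathbf 1[A_l\ne\emptyset]\le3h.$$
So $\sum_i(1-r_i)\le\frac92e^\kappa h$. Finally, $\min(1,\gamma_i)\le3(1-e^{-\gamma_i/2})=3(1-r_i)$. ∎

**Proof of Lemma 8.** The case $\gamma=0$ follows by taking a limit, and the claim is trivial if $T\sqrt\gamma>1$. So assume $0<T\sqrt\gamma\le1$. Write $o=\mu(|x|\ge T)$, and put
$$R=T+\lfloor2/\sqrt\gamma\rfloor,\qquad\zeta=\sqrt\gamma/2,\qquad\epsilon'=\epsilon+\gamma R,\qquad q=e^{-\epsilon'}.$$
The interval $[T,R]$ contains at least $1/\zeta$ integers. So it contains $R_+$ and $R_-$ with $\mu(R_+)\le\zeta$ and $\mu(-R_-)\le\zeta$.

*Step 1: reduction to a linear tilt.* The function $\tilde g=g+\gamma x^2/2$ is convex, and $\tilde f=f+\gamma x^2/2$ is $\epsilon'$-Lipschitz on $[-R,R]$. Let $\lambda$ be the affine function that agrees with $\tilde g$ at $\pm T$, and set $\nu=e^{\lambda-\tilde f}$. Then $\nu\ge\mu$ for $|x|\le T$, and $\nu\le\mu$ for $|x|\ge T$. On $[-R,R]$, the increments of $\ln\nu$ lie in an interval $[-a,b]$ with $a+b=2\epsilon'$.

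If $a\le0$, then $\nu$ is nondecreasing there. In that case $1-o\le2T\nu(R_+)\le T\sqrt\gamma$, and we are done. The case $b\le0$ is symmetric. So assume $a,b>0$.

*Step 2: comparison of the two tails.* Let $S(x)=\nu([x,R_+])$, $F(x)=\nu([-R_-,x])$ and $N=\nu([-R_-,R_+])$. The increment bounds give
$$S(x+1)\ge e^{-a}S(x)-\zeta,\qquad F(x-1)\ge e^{-b}F(x)-\zeta\qquad(|x|<T).$$
Put $U=S(T)+2T\zeta$, $L=F(-T)+2T\zeta$ and $n=2T-1$. Iterating, we obtain
$$Ue^{aj}+Le^{b(n-j)}\ge S(T-j)+F(T-j-1)=N\qquad(0\le j\le n). \tag{8}$$

The difference $e^{aj}-e^{b(n-j)}$ is negative at $j=0$ and positive at $j=n$. So there are $u\in\{1,\dots,n\}$ and $w\in[0,1]$ such that, with $v=2T-u$,
$$B:=we^{au}+(1-w)e^{a(u-1)}=we^{b(v-1)}+(1-w)e^{bv}.$$
Averaging (8) at $j=u$ and $j=u-1$ with weights $w$ and $1-w$ gives $U+L\ge N/B$. Eliminating $w$ from the two expressions for $B$ gives
$$\frac{1-q^2}{B}=(1-e^{-b})e^{-au}+(1-e^{-a})e^{-bv}. \tag{9}$$

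*Step 3: the symmetric case is extremal.* Let $\sigma(x)=2\sinh(x/2)/x$. Then $\ln\sigma$ is the cumulant generating function of the uniform law on $[-\frac12,\frac12]$. It is nonnegative, increasing and convex for $x\ge0$, so $x\ln\sigma(x)$ is convex there. Hence $\sigma(a)^a\sigma(b)^b\ge\sigma(\epsilon')^{2\epsilon'}$.

Apply the AM–GM inequality with weights $b/(2\epsilon')$ and $a/(2\epsilon')$, and then use $ab\le\epsilon'^2$. The right side of (9) equals
$$q\Big(b\,\sigma(b)\,e^{-a(u-1/2)}+a\,\sigma(a)\,e^{-b(v-1/2)}\Big)\ge2\epsilon'q\,\sigma(\epsilon')\,e^{-ab(2T-1)/(2\epsilon')}\ge2(1-q)q^T.$$
Thus $U+L\ge\rho N$, where $\rho=2q^T/(1+q)<1$.

*Step 4: return to $\mu$.* Let $O=S(T)+F(-T)$. By Step 1, $O\le o$ and $N\ge O+1-o$. Hence
$$(1-\rho)\,o+4T\zeta\ge(1-\rho)\,O+4T\zeta\ge\rho\,(1-o).$$
This says that $o\ge\rho-2T\sqrt\gamma$. Finally, $\Pr[|G_1|\ge T]=2e^{-\epsilon T}/(1+e^{-\epsilon})$, so $\rho\ge e^{-\gamma RT}\Pr[|G_1|\ge T]$. Since $\gamma RT\le3T\sqrt\gamma$, the lemma follows. ∎

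**Proof of Theorem 9.** By enlarging $C$ we may assume $\alpha\le1/4$. Both events say that $M(x)-x$ lies in a finite set. By Lemma 6, it suffices to show that every private noise $Q$ gives this set mass strictly less than $e^{-\sqrt d}$. Define
$$\bar Q(y)=\sup_{z\in\Lambda}Q(z)\,e^{-\epsilon\|y-z\|}\qquad(y\in\mathbb R^d).$$
Then $\bar Q=Q$ on $\Lambda$, and $\ln\bar Q$ is $\epsilon$-Lipschitz.

(a) Put $\delta=\sqrt\alpha\le1/2$ and $\kappa=\epsilon+\ln(1/\delta)$. Take $\omega$ and the $\gamma_i$ from Lemma 7. Let $Y\in\mathbb Z^d$ have law $\bar Q(y)\omega(y)/N$. The normalizing constant satisfies
$$N=\sum_{v\in\Lambda}\sum_{w\in\mathbb Z^d}\bar Q(v+w)\,e^{-\kappa\|w\|_2^2}\le\Big(\sum_{j\in\mathbb Z}e^{\epsilon|j|-\kappa j^2}\Big)^d\le\Big(1+\frac{2\delta}{1-\delta}\Big)^d\le e^{4\delta d}.$$
Since $\omega\ge1$ on $\Lambda$,
$$Q(D)\le e^{4\delta d}\Pr[Y\in D]\qquad\text{for all }D\subseteq\Lambda. \tag{10}$$

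Let $T=\lceil\epsilon^{-1}\ln(1/\alpha)\rceil$, and for $y\in\mathbb Z$ put
$$\ell(y)=\min(|y|,T)^p=\sum_{j=1}^T\big(j^p-(j-1)^p\big)\mathbf 1[|y|\ge j].$$
Given all other coordinates, the law of $Y_i$ satisfies the hypotheses of Lemma 8 with $\gamma=\gamma_i$. Apply that lemma at the thresholds $1,\dots,T$, and average over $Y_{i+1},\dots,Y_d$. This gives
$$\mathbb E[\ell(Y_i)\mid Y_1,\dots,Y_{i-1}]\ge\mathbb E\ell(G_1)-5T^{p+1}\sqrt{\min(1,\gamma_i)}.$$
By Cauchy–Schwarz and Lemma 7, the subtracted terms sum to at most
$$5T^{p+1}\sqrt{14e^\kappa hd}\le19\,e^{\epsilon/2}\,T^{p+1}\alpha^{1/4}d.$$

Each $\ell(Y_i)$ lies in $[0,T^p]$. By the Azuma–Hoeffding inequality, $\sum_i\ell(Y_i)$ falls at least $2T^p\sqrt\delta\,d$ below the sum of these conditional means with probability at most $e^{-8\delta d}$. Moreover,
$$\tau_p-\mathbb E\ell(G_1)\le\sqrt{\tau_{2p}\Pr[|G_1|\ge T]}\le\sqrt{2\alpha\tau_{2p}}.$$
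Outside an event of probability $e^{-8\delta d}$, we therefore have
$$\frac1d\|Y\|_p^p>\tau_p-\sqrt{2\alpha\tau_{2p}}-\big(19e^{\epsilon/2}T^{p+1}+2T^p\big)\alpha^{1/4}\ge(1-C\alpha^{1/5})\,\tau_p.$$
By (10), the set in question has $Q$-mass at most $e^{-4\delta d}\le e^{-4\sqrt d}$.

(b) Let $s=\lfloor h\rfloor+1\le\alpha d$. Any $s$ coordinates support $2^s>2^h$ binary vectors, so two of these vectors have the same invariants. Their difference is a nonzero lattice vector of length at most $\sqrt s$.

Such vectors span a space of dimension $n>d-s$. Indeed, the span projects injectively onto some $n$ coordinates, and the remaining coordinates cannot support such a vector. Choose $n$ independent ones, and let $\Lambda_0$ be the lattice they generate. Successive rounding along the Gram–Schmidt directions shows that its covering radius satisfies
$$\varrho\le\tfrac12\sqrt{ns}\le\tfrac12d\sqrt\alpha.$$

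Fix a coset $K$ of $\Lambda_0$ in $\Lambda$. Let $V$ be its affine hull, and let $y_0$ be the point of $V$ nearest the origin. The Voronoi cells of $K$ in $V$ have equal volume. On the cell of $z$, the function $\bar Q$ is within a factor $e^{\epsilon\varrho}$ of $Q(z)$. Since $\|z-y_0\|_2\le\|z\|_2$ for $z\in K$,
$$Q(\|z\|_2\le r\mid K)\le e^{2\epsilon\varrho}\,\frac{\int_{y\in V,\ \|y-y_0\|_2\le r+\varrho}\bar Q}{\int_V\bar Q}.$$

In polar coordinates about $y_0$, the radial density of $\bar Q$ is $t^{n-1}e^{-\epsilon t}$ times a nondecreasing function of $t$. The ratio of integrals is therefore at most $\Pr[\Gamma_n\le\epsilon(r+\varrho)]$, where $\Gamma_n$ is a sum of $n$ independent standard exponential variables. Chernoff's bound gives $\Pr[\Gamma_n\le n-w]\le e^{-w^2/(2n)}$.

Take $w=\sqrt{2\epsilon+4}\,\alpha^{1/4}d$ and $r=(n-w)/\epsilon-\varrho$. Then $r\ge(1-C\alpha^{1/4})d/\epsilon$, and
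$$Q(\|z\|_2\le r\mid K)\le e^{\epsilon d\sqrt\alpha-(\epsilon+2)d\sqrt\alpha}\le e^{-2\sqrt d}.$$
Averaging over $K$ completes the proof. ∎

**Proof of Proposition 10.** Put $b=2/(e^{\epsilon/2}-1)$, and choose $0<\eta<1/2$ with $2\eta\ln(1+b)<c/4$. Let $n=\lfloor2\eta d\rfloor$. Take $k=\lfloor cd/\ln d\rfloor$ independent uniform subsets of $[n]$ as the invariants. Then $\Lambda=\Lambda'\oplus\mathbb Z^{d-n}$ with $\Lambda'\subseteq\mathbb Z^n$.

By Erdős (1945), a vector with $s$ nonzero entries sums to zero over a uniform subset with probability at most $2^{-s}\binom s{\lfloor s/2\rfloor}\le(s+1)^{-1/2}$. Splitting the sum below at $s=\sqrt n$, we get
$$\mathbb E\sum_{z\in\Lambda'\setminus\{0\}}e^{-\epsilon\|z\|_1/2}\le\sum_{s=1}^n\binom ns\frac{b^s}{(s+1)^{k/2}}\le\frac{\sqrt n\,(1+nb)^{\sqrt n}}{2^{k/2}}+\frac{(1+b)^n}{n^{k/4}}=o(1).$$
Fix invariants for which the sum is $o(1)$. Since $\|z\|_p^p\le\|z\|_1^2=O(e^{\epsilon\|z\|_1/2})$, the first $n$ coordinates contribute $o(1)$ to $\mathbb E\|Z\|_p^p$. The others contribute $(d-n)\tau_p$. ∎

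**Proof of Proposition 11.** Let $\beta=(1+\eta)\epsilon$, $\Theta(a)=\sum_{z\in\Lambda}e^{-a\|z\|}$ and $R=\sup_x\mathbb E\|M(x)-x\|$. Take $Q$ from Lemma 6. Summing $Q(z')\ge Q(z)e^{-\epsilon\|z-z'\|}$ over $z'$ gives $Q(z)\le1/\Theta(\epsilon)$. Using Jensen's inequality twice,
$$e^{-\beta R}\le\inf_x\mathbb Ee^{-\beta\|M(x)-x\|}\le\frac{\Theta(\beta)}{\Theta(\epsilon)}=\frac1{\mathbb Ee^{\eta\epsilon\|Z'\|}}\le e^{-\eta\epsilon\,\mathbb E\|Z'\|}.$$
Taking logarithms proves the claim. ∎

## C Details on Implementation

**Proof of Proposition 12.** Sample $G$ exactly, which takes expected polynomial time (Canonne et al., 2020), and let $y=(I-P)G$. The polytope
$$\{w:\ Aw=Ay,\ \lfloor y\rfloor\le w\le\lceil y\rceil\}$$
contains $y$. Its vertices are integral, because $A$ is totally unimodular and $Ay=AG$ is integral. In polynomial time we can write $y$ as a rational convex combination of vertices (Schrijver, 1998). Draw a vertex $R$ with these weights, so that $\mathbb E[R\mid G]=y$. Output $x+Z$ with $Z=G-R$. Then $Z\in\Lambda$ and $\mathbb EZ=0$.

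Among databases with a given value of $Ax$, the vector $(I-P)x$ is fixed. So $y$ is a function of $x+G$, and the output is a post-processing of $x+G$. This proves privacy.

Each $R_i$ is an unbiased rounding of $y_i$ to an adjacent integer. Hence $\mathbb E[|R_i|\mid G]=|y_i|$ and $\operatorname{Var}(R_i\mid G)\le|y_i|$. Since $Z=G-R=PG-(R-y)$,
$$\mathbb E\|Z\|_1\le d\tau_1+\mathbb E\|y\|_1,\qquad\mathbb E\|Z\|_2^2\le m\tau_2+\mathbb E\|y\|_1.$$
Finally, $d-m\le h$, so $\mathbb E\|y\|_1\le\sqrt{d(d-m)\tau_2}\le d\sqrt{\alpha\tau_2}$. ∎

**Proof of Theorem 13.** Write the SIS matrix as $B=\sum_{j=0}^{n-1}2^jB_j$ with binary matrices $B_j$, and stack the $B_j$ to form $A$. Then $A$ is uniform on $\{0,1\}^{k\times d}$, and $Az=0$ implies $Bz=0$. Let $X$ be a uniform binary vector with exactly $s=\lfloor de^{-2\epsilon-1}\rfloor$ ones. The algorithm outputs $z=M(X)-X$.

Suppose $M$ has the assumed properties for $A$. Then $Az=0$, and $\|z\|_2\le\beta$ with probability at least $1/2$. It remains to bound $\Pr[z=0]$.

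Group the possible values of $X$ by their invariants. There are at most $(d+1)^k$ classes, each of $\ell_1$ diameter at most $2s$. For a class $\mathcal C$ and any fixed $x\in\mathcal C$, privacy gives
$$\sum_{y\in\mathcal C}\Pr[M(y)=y]\le e^{2\epsilon s}\sum_{y\in\mathcal C}\Pr[M(x)=y]\le e^{2\epsilon s}.$$
Since $\binom ds\ge(d/s)^s\ge e^{(2\epsilon+1)s}$, we get $\Pr[z=0]\le(d+1)^ke^{-s}=o(1)$. So for a non-negligible fraction of the matrices $B$, the vector $z$ solves SIS with probability at least $1/2-o(1)$. ∎
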